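\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\CB}{\mathcal B}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CK}{\mathcal K}
\newcommand{\CL}{\mathcal L}
\newcommand{\CN}{\mathcal N}
\newcommand{\CS}{\mathcal S}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\msc}{\mu_{\rm sc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Corrections of All Orders to the Eigenvalue Distribution of Random Matrices of Ihara Zeta Function of Sparse Random Graphs\footnote{{\bf MSC:} 05C50, 05C80, 15B52, 60B20}}
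\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H^{(n,\rho)}(v)$, with fixed real $v\ne0$, be the matrix in the determinant formula for the Ihara zeta function of the Erd\H os--R\'enyi graph with $n$ vertices and edge probability $\rho/n$. Khorunzhiy proved that its mean eigenvalue distribution tends to a shifted semicircle law when $\rho\to\infty$ and $\rho=n^{o(1)}$. We construct an analytic deformation of this law that has a complete expansion in powers of $1/\rho$. For large $\rho\le n^{1/200}$, it approximates the normalized eigenvalue counting function on the whole real line within $e^{-\theta\rho}+n^{-1/200}$, in the mean and with high probability. Here $\theta$ is any fixed number below an explicit constant $\theta_v$. If $n\to\infty$ first, the approximation holds in total variation, with error $e^{-(\theta_v+o(1))\rho}$ as $\rho\to\infty$. The exponent $\theta_v$ is optimal among approximations whose supports converge to that of the shifted semicircle law.
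\end{abstract}

\section{Ihara zeta function and sparse random matrices}

Let $\Gamma$ be a graph with $n$ vertices and edge set $E$. Its Ihara zeta function (IZF) is given for small $|u|$ by the Euler product $Z_\Gamma(u)=\prod_{[C]}(1-u^{|C|})^{-1}$. Here $[C]$ ranges over primitive cycles without backtracking or tails, taken up to cyclic shifts, and $|C|$ is the length. By the theorem of Ihara and Bass \cite{I,Ba},
\begin{equation}\label{ihara}
Z_\Gamma(u)^{-1}=(1-u^2)^{|E|-n}\det\big(I-uA+u^2(B-I)\big),
\end{equation}
where $A$ is the adjacency matrix and $B$ is the diagonal matrix of degrees.

Let $\Gamma$ be the Erd\H os--R\'enyi graph, whose edges are present independently with probability $\rho/n$. For $u=v/\sqrt\rho$, the matrix in \eqref{ihara} is $(1-v^2/\rho)I+H^{(n,\rho)}(v)$, where
\begin{equation}\label{H}
H^{(n,\rho)}(v)=\frac{v^2}{\rho}B-\frac{v}{\sqrt\rho}A .
\end{equation}
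Khorunzhiy \cite{K1} introduced this ensemble and studied it for real $v$ in the limit
\begin{equation}\label{regime}
n,\rho\to\infty,\qquad \rho=o(n^\alpha)\ \text{ for every }\alpha>0 .
\end{equation}
His main theorem says that the averaged moments converge to those of the semicircle law on $[v^2-2|v|,v^2+2|v|]$. He also considered the $1/\rho$ correction to each moment. The poles of $Z_\Gamma$ are studied in \cite{BLM,K2}.

Most of the finer results concern the adjacency matrix. For fixed $\rho$, its eigenvalue distribution has a limit, described by a recursion for the resolvent \cite{KSV,BL}. Rodgers and Bray \cite{RB} derived by the replica method a $1/\rho$ expansion, together with tails that the expansion does not detect. Enriquez and M\'enard \cite{EM} established its first terms in the sense of moments. Arras and Bordenave \cite{AB} proved that the absolutely continuous part of the limit has mass tending to one as $\rho\to\infty$. Bourgade, Cipolloni, Henheik, Huang and Knowles \cite{BCHHK} recently obtained an energy-averaged local semicircle law, with error $o(1)$, for arbitrarily slowly growing $\rho$. For $\rho\ge n^\alpha$, a range complementary to \eqref{regime}, corrected semicircle laws of higher order and very precise local laws are proved in \cite{LS,HLY,HK,L}.

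In this note we determine the eigenvalue counting function of \eqref{H} to every order in $1/\rho$, throughout the regime \eqref{regime} and uniformly on $\bR$, the spectral edges included. For the measure obtained by letting $n\to\infty$ first, the approximation holds in total variation, and we find the exact exponential rate of its error. To our knowledge these statements are new also for the adjacency matrix. In that case the rate is $\log 4-1$. This constant is known from the threshold for outlying eigenvalues found in \cite{ADK,TY}, and our lower bound uses the same mechanism, vertices of large degree.

The results are stated and proved in Section 2. Section 3 applies them to the determinant in \eqref{ihara}.

\section{Corrected eigenvalue distribution of $H^{(n,\rho)}(v)$}

We write
\begin{equation}\label{M}
H^{(n,\rho)}(v)=v^2I+vM,\qquad M=v\Big(\frac B\rho-I\Big)-\frac A{\sqrt\rho}.
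\end{equation}
Let $\mu^{(n,\rho)}$ be the empirical eigenvalue distribution of $M$, and let $\bar\mu^{(n,\rho)}=\E\mu^{(n,\rho)}$. The Kolmogorov distance $\dK$ is the uniform distance between distribution functions, and $\dTV(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$. Both are invariant under $x\mapsto v^2+vx$ when $v\ne0$, so the estimates below transfer to $H^{(n,\rho)}(v)$. The value $v=0$ is also allowed in $M$, and gives $-A/\sqrt\rho$.

Let $\msc$ be the measure with density $\sqrt{4-x^2}/2\pi$ on $[-2,2]$, and put
\begin{equation}
R(t)=(1+t)\log(1+t)-t,\qquad t_v=\frac1{1+|v|},\qquad \theta_v=R(t_v).
\end{equation}

\begin{theorem}\label{T1}
Fix $v\in\bR$. There are probability measures $\nu_\rho$, defined for large $\rho$, with the following properties.

{\rm (a)} The measure $\nu_\rho$ is the image of $\phi_\rho(x)\msc(dx)$ under $x\mapsto a_\rho+b_\rho x$, where $\phi_\rho$ is positive and real analytic on $[-2,2]$. The quantities $a_\rho,b_\rho,\phi_\rho$ have complete asymptotic expansions in powers of $1/\rho$. That of $\phi_\rho$ is uniform on $[-2,2]$ and has polynomial coefficients. Up to $O(\rho^{-2})$,
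\begin{equation}\label{first}
a_\rho=\frac{3v}\rho,\qquad b_\rho=1+\frac{1+v^2}{2\rho},\qquad \phi_\rho(x)=1+\frac{1-3vx-x^2}\rho .
\end{equation}

{\rm (b)} If $0<\theta<\theta_v$ and $\rho_0(v,\theta)\le\rho\le n^{1/200}$, then
\begin{equation}\label{main}
\dK(\bar\mu^{(n,\rho)},\nu_\rho)\le e^{-\theta\rho}+n^{-1/200}.
\end{equation}
The same bound holds for $\mu^{(n,\rho)}$ with probability at least $1-\exp(-n^{1/3})$.

{\rm (c)} For fixed $\rho\ge1$, the weak limit $\mu_\rho=\lim_{n\to\infty}\bar\mu^{(n,\rho)}$ exists, and
\begin{equation}\label{rate}
\lim_{\rho\to\infty}\frac1\rho\log\dTV(\mu_\rho,\nu_\rho)=\lim_{\rho\to\infty}\frac1\rho\log\dK(\mu_\rho,\nu_\rho)=-\theta_v .
\end{equation}

{\rm (d)} For every $\theta>\theta_v$ there is $\delta>0$ such that, for $\rho_0(v,\theta)\le\rho\le n^{1/200}$, both $\bar\mu^{(n,\rho)}$ and $\mu_\rho$ give mass at least $e^{-\theta\rho}$ to $\{|x|\ge2+\delta\}$.
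\end{theorem}

In the limit \eqref{regime}, the right side of \eqref{main} is smaller than every power of $1/\rho$. By (d), no family of measures with supports converging to $[-2,2]$ achieves an exponent larger than $\theta_v$. The exponent $1/200$ has not been optimized.

The proof rests on four lemmas. The first two solve a truncated resolvent recursion in a space of analytic functions and define $\nu_\rho$. They use a variable $w$, with $z\approx w+1/w$, in which the spectral edges are not singular. The third derives the recursion for finite $n$. The fourth compares the two solutions in the hyperbolic metric. The use of this metric on trees is due to Froese, Hasler and Spitzer \cite{FHS}, and the convexity estimate \eqref{CS} below is of the kind used in \cite[Lemma 9]{AB}. Our comparison object is random, and $w$ is chosen so that the difference of the two recursions is centered. This gives a contraction that persists up to an exponentially small distance from the edges.

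\medskip
Until the last step we fix $0<\theta<\theta_v$ and let $\nu_\rho$ depend on it. Choose $\tau\in(0,t_v)$, $q\in(1,2]$ and $r\in(0,1)$ such that
\begin{equation}\label{param}
q\theta<R(\tau),\qquad \tau\big(|v|r^{-1}+r^{-2}\big)<1 .
\end{equation}
Note that $R(\tau)<R(1)<1/2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $v$ and these choices. Except in Lemma \ref{L3}, $\rho$ is assumed large.

Let $N$ be a Poisson variable of mean $\rho$. For a random element $f$ with independent copies $f_j$, independent of $N$, put
$$
\CS[f]=\frac1\rho\sum_{j=1}^Nf_j-\E f .
$$
In a Hilbert space, $\E\|\CS[f]\|^2=\rho^{-1}\E\|f\|^2$ and $\E\|\CS[f]\|\le2\E\|f\|$. For complex $f$, Riesz--Thorin interpolation therefore gives
\begin{equation}\label{Lq}
\|\CS[f]\|_{L^q}\le2\rho^{1/q-1}\|f\|_{L^q}.
\end{equation}

\medskip\noindent{\it The truncated recursion.}
Let $\CH$ be the Hilbert space of series $f(w)=\sum_{j\ge0}c_jw^{-j}$ with real coefficients and norm $\|f\|^2=\sum_j(1+j)^6r^{-2j}c_j^2$. It is a Sobolev algebra: $\|fg\|\le C\|f\|\|g\|$. For $|w|\ge r$, termwise estimates give
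$$
|f(w)|+|f'(w)|+|f''(w)|\le C\|f\|,\qquad |\im f(w)|\le C\|f\|\,|\im w| .
$$
Consider the closed convex set
$$
\CK=\{-t(v+1/w)+f:\ |t|\le\tau,\ \|f\|\le\delta_1\}\subset\CH,
$$
and let $\Pi$ be the nearest point projection onto $\CK$. Put $k_\xi(w)=-1/(w+\xi(w))$.

By \eqref{param}, the functions $1-t(v/w+1/w^2)$, $|t|\le\tau$, stay away from zero on a neighborhood of $\{|w|\ge r\}$. Their inverses are thus bounded in $\CH$. We fix $\delta_1>0$ so small that, by the Neumann series, the same holds for $1+\xi/w$ with $\xi\in\CK$. Then
\begin{equation}\label{lip}
\|k_\xi\|\le C,\qquad \|k_\xi-k_{\xi'}\|\le C\|\xi-\xi'\|\qquad(\xi,\xi'\in\CK).
\end{equation}
Moreover, $\im(w-t/w)=(1+t|w|^{-2})\im w$ and $\tau<r^2$. Decreasing $\delta_1$, we obtain
\begin{equation}\label{im}
\im(w+\xi(w))\asymp\im k_\xi(w)\asymp\im w\qquad(\xi\in\CK,\ r\le|w|\le5,\ \im w>0).
\end{equation}

\begin{lemma}\label{L1}
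There is a random $\xi\in\CK$ that has the same law as $\Pi\CS[k-v]$, where $k=k_\xi$. It satisfies $\E\|\xi\|^2\le C/\rho$ and
\begin{equation}\label{trunc}
\PP\big(\CS[k-v]\notin\CK\big)\le Ce^{-R(\tau)\rho}.
\end{equation}
For every integer $p\ge1$, $\E k^p$ has a complete expansion in $\CH$ in powers of $1/\rho$. Its coefficients are polynomials in $1/w$, independent of $\tau,r,\delta_1$. In particular,
\begin{equation}\label{Ek}
\E k=-w^{-1}-\rho^{-1}w^{-3}(v+1/w)^2+O(\rho^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
The projection $\Pi$ is $1$-Lipschitz. By \eqref{lip}, the map from the law of $\xi$ to that of $\Pi\CS[k_\xi-v]$ is $C\rho^{-1/2}$-Lipschitz in the quadratic Wasserstein metric. It therefore has a fixed point. Since $0\in\CK$ and $k$ is bounded, the Marcinkiewicz--Zygmund inequality in Hilbert space, applied conditionally on $N$, gives
\begin{equation}\label{mom}
\E\|\xi\|^{2p}\le\E\|\CS[k-v]\|^{2p}\le C_p\rho^{-p}.
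\end{equation}

Put $f=k+1/w=k_\xi-k_0$. Then
$$
\CS[k-v]=-(N/\rho-1)(v+1/w)+\CS[f].
$$
Chernoff's bound gives $\PP(|N/\rho-1|>\tau)\le2e^{-R(\tau)\rho}$. Also $\|f\|\le C$ and $\E\|f\|\le C\rho^{-1/2}$. For every fixed $\lambda>0$ it follows that
$$
\E\exp\Big(\lambda\sum_{j\le N}\|f_j\|\Big)=\exp\big(\rho\,\E(e^{\lambda\|f\|}-1)\big)\le\exp(C_\lambda\sqrt\rho).
$$
Taking $\lambda=4/\delta_1$, we get $\PP(\|\CS[f]\|>\delta_1)\le e^{-\rho}$. This proves \eqref{trunc}.

By Taylor's formula and \eqref{mom},
$$
\E k^p=(-w)^{-p}\sum_{j=0}^{2J+1}\binom{-p}{j}w^{-j}\,\E\xi^j+O(\rho^{-J-1}).
$$
By \eqref{trunc} and \eqref{mom}, replacing $\xi$ by $\CS[k-v]$ in this sum causes an exponentially small error. The moments of $\CS[k-v]$ are universal polynomials in its cumulants. The first cumulant vanishes, and the others are $\rho^{1-j}\E(k-v)^j$, $j\ge2$. Each contains a factor $1/\rho$. Hence the expansions of all $\E k^p$ to order $J-1$ determine those to order $J$. Induction from $\E k^p=(-w)^{-p}+O(1/\rho)$ completes the proof, and its first step gives \eqref{Ek}.
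\end{proof}

\noindent{\it The measure $\nu_\rho$.}
We write $m_\nu(z)=\int(x-z)^{-1}\nu(dx)$ for the Stieltjes transform, and $m_{\rm sc}$ for that of $\msc$. Define
\begin{equation}\label{defJ}
\chi(h)=\frac h{1-vh/\rho},\qquad \CJ(w)=w+\frac v\rho-\E k(w),\qquad s(w)=\E\chi(k(w)).
\end{equation}

\begin{lemma}\label{L2}
There is a measure $\nu=\nu_\rho$ as in Theorem \ref{T1}{\rm(a)}, with expansion coefficients depending only on $v$, that has the following property. Let $x_\pm=a_\rho\pm2b_\rho$ and $z=x+i\eta$, with $x\in[x_-,x_+]$ and $0<\eta\le2$. Put $\kappa=\min_\pm|x-x_\pm|$. Then there is a point $w_z$, continuous in $z$, such that
$$
\CJ(w_z)=z,\qquad m_\nu(z)=s(w_z),\qquad y:=\im w_z\ge c\sqrt{\kappa+\eta}.
$$
For a constant $c_0\in(0,1/2)$, the disc $\CB_z=\{|w-w_z|\le c_0y\}$ lies in $\{r\le|w|\le5\}$, and
\begin{equation}\label{inv}
|\CJ(w)-z|\ge cy\,|w-w_z|\qquad(w\in\CB_z).
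\end{equation}
For $\eta=2$ we have $-1/w_z=m_{\rm sc}(z)+O(1/\rho)$.
\end{lemma}

\begin{proof}
Call a function of $w$, depending on $\rho$, {\it regular} if for some fixed $r'<1$ it is holomorphic on $\{|w|>r'\}\cup\{\infty\}$, is real on the real axis, and has there a uniform complete expansion in $1/\rho$ whose coefficients are polynomials in $1/w$. By Lemma \ref{L1}, $\CJ(w)-w$ and $s(w)$ are regular.

The derivative $\CJ'=1-w^{-2}+O(1/\rho)$ has simple real zeros $w_\pm=\pm1+O(1/\rho)$. By the implicit function theorem, they have complete expansions. So do the numbers $a,b$ defined by $a\pm2b=x_\pm:=\CJ(w_\pm)$. From \eqref{Ek},
$$
x_\pm=\pm2+\rho^{-1}\big(v\pm(v\pm1)^2\big)+O(\rho^{-2}),
$$
which gives the values of $a$ and $b$ in \eqref{first}. The function
$$
Q(w)=\frac{w^2(\CJ(w)-x_+)(\CJ(w)-x_-)}{(w-w_+)^2(w-w_-)^2}
$$
is holomorphic on $\{|w|>r\}\cup\{\infty\}$, with $Q(\infty)=1$. On a circle $|w|=r'\in(r,1)$ it has a complete expansion with leading term $1$. The coefficients are rational, with poles at most at $0,\pm1$. By the maximum principle, applied successively to the remainders, the expansion holds also outside the circle, and the poles at $\pm1$ are absent. Thus $Q$ is regular. Put
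$$
\zeta(w)=\frac1{2b}\Big(\CJ(w)-a+\frac{(w-w_+)(w-w_-)}w\sqrt{Q(w)}\Big).
$$
Then $\CJ=a+b(\zeta+1/\zeta)$. The function $\zeta(w)/w$ is regular with leading term $1$, and equals $1/b$ at infinity. So $1/w\mapsto1/\zeta$ is an $O(1/\rho)$ perturbation of the identity on a fixed disc of radius larger than $1$. By Rouch\'e's theorem and Lagrange inversion, it has an inverse $w=\omega(\zeta)$ with $\omega(\zeta)/\zeta$ regular.

Since $s(w)=-1/w+O(w^{-2})$ at infinity, we can write
$$
-b\,s(\omega(\zeta))=\sum_{j\ge1}\beta_j\zeta^{-j},\qquad\beta_1=1 .
$$
This function is regular with leading term $1/\zeta$. Define
$$
\phi_\rho(x)=\sum_{j\ge1}\beta_jU_{j-1}(x/2),
$$
where $U_j$ are the Chebyshev polynomials of the second kind. By Cauchy's estimates, the $\beta_j$ and the remainders in their expansions decay geometrically in $j$. Hence $\phi_\rho$ is analytic and positive on $[-2,2]$ and has the required expansion. Also $\int\phi_\rho\,d\msc=\beta_1=1$.

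To find the first correction, insert \eqref{Ek} in $\CJ(\omega(\zeta))=a+b(\zeta+1/\zeta)$. Up to $O(\rho^{-2})$, we get
\begin{align*}
\omega(\zeta)&=b\zeta+\rho^{-1}\big(2v+(1+v^2)\zeta^{-1}+2v\zeta^{-2}+\zeta^{-3}\big),\\
s(w)&=-w^{-1}+\rho^{-1}\big(vw^{-2}-w^{-3}(v+1/w)^2\big),\\
-b\,s(\omega(\zeta))&=\zeta^{-1}-\rho^{-1}\big(3v\zeta^{-2}+\zeta^{-3}\big).
\end{align*}
This proves \eqref{first}.

Given $z$, let $\zeta$ be the solution of $\zeta+1/\zeta=\hat z:=(z-a)/b$ with $|\zeta|>1$, and put $w_z=\omega(\zeta)$. The Stieltjes transform of $U_{j-1}(x/2)\msc(dx)$ at $\hat z$ is $-\zeta^{-j}$. Therefore $m_\nu(z)=s(w_z)$.

We have $|\zeta|\le4$ and $w_z=\zeta+O(1/\rho)$, which gives the assertion for $\eta=2$. The Laurent coefficients of $\omega$ are real, so $y=(1+O(1/\rho))\im\zeta$. Since $\operatorname{Re}(\hat z^2-4)\le0$, the formula $2\zeta=\hat z+\sqrt{\hat z^2-4}$ gives
$$
\im\zeta\ge c|\hat z^2-4|^{1/2}\ge c\sqrt{\kappa+\eta}.
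$$
Finally, $|\CJ'(w_z)|=b|1-\zeta^{-2}|/|\omega'(\zeta)|\ge cy$ and $|\CJ''|\le C$. This proves the claims about $\CB_z$ for small $c_0$.
\end{proof}

\noindent{\it The recursion for finite $n$.}
Let $G=(M-z)^{-1}$, with $\eta=\im z>0$. Define $h(i)$ by $G_{ii}=\chi(h(i))$, that is, $1/h(i)=1/G_{ii}+v/\rho$. Then $\im(-1/h(i))\ge\eta$. So $h(i)$ lies in the upper half-plane $\bC_+$, and $|h(i)|\le1/\eta$. Write $h=h(1)$, let $h_j$ be independent copies of $h$, and put
\begin{equation}\label{X}
X=z-\frac v\rho+v+\frac1\rho\sum_{j=1}^N(h_j-v)=z-\frac v\rho+\E h+\CS[h-v].
\end{equation}

\begin{lemma}\label{L3}
For $n\ge3$, $1\le\rho\le n$ and $0<\eta\le2$, there is a coupling of $h$ and $X$ such that
$$
\E|X+1/h|\le C\rho\,\eta^{-7}n^{-1/8}.
$$
\end{lemma}

\begin{proof}
Let $\CN$ be the set of neighbors of vertex $1$, and let $d_1=|\CN|$. A superscript $\circ$ refers to the graph in which the edges at vertex $1$ are deleted. This graph is independent of $\CN$.

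The minor of $M$ on $\{2,\dots,n\}$ is that of $M^\circ$ plus $v/\rho$ times the coordinate projection onto $\CN$. So the $\CN\times\CN$ block of its resolvent is $\hat G=((G^\circ_{\CN})^{-1}+v/\rho)^{-1}$. Let $O$ be the off-diagonal part of the block $G^\circ_{\CN}$, and let $\hat h=\operatorname{diag}(h^\circ(i))_{i\in\CN}$. The resolvent identity gives
$$
\hat G-\hat h=(I-v\hat G/\rho)\,O\,(I-v\hat h/\rho).
$$
The outer factors have norm at most $C/\eta$. By the Schur complement formula,
\begin{equation}\label{schur}
-\frac1h=z-\frac v\rho+v+\frac1\rho\sum_{i\in\CN}(h^\circ(i)-v)+\mathcal E,\qquad
|\mathcal E|\le\frac{Cd_1}{\rho\eta^2}\|O\|_{\rm HS}.
\end{equation}
Given $d_1$, the set $\CN$ is uniform. As $\|G^\circ\|_{\rm HS}^2\le n/\eta^2$, we obtain
\begin{equation}\label{err}
\E\big(|\mathcal E|\,\big|\,d_1\big)\le Cd_1^2\rho^{-1}\eta^{-3}n^{-1/2}.
\end{equation}

Replace the indicators of $i\in\CN$, $1\le i\le n$, by independent Poisson variables of mean $\rho/n$. With the standard coupling, this changes \eqref{schur} by at most $C\rho/(n\eta)$ in $L^1$. The sum then runs over $N$ independent samples from $\CL^\circ=n^{-1}\sum_i\delta_{h^\circ(i)}$. The law of $h$ is $\E\CL$, where $\CL=n^{-1}\sum_i\delta_{h(i)}$. Replacing the samples by independent copies of $h$ costs $\E W_1(\CL^\circ,\E\CL)$, where $W_1$ is the Wasserstein distance.

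Changing one edge changes $M$ by at most $C\rho^{-1/2}$ in trace norm. It therefore changes the vector $(G_{ii})_i$ by at most $C\rho^{-1/2}\eta^{-2}$ in $\ell^1$, and $(h(i))_i$ by at most $C\rho^{-1/2}\eta^{-4}$. Hence
\begin{equation}\label{circ}
\E W_1(\CL^\circ,\CL)\le C\sqrt\rho\,\eta^{-4}/n .
\end{equation}
By the Efron--Stein inequality, also $\operatorname{Var}\int f\,d\CL\le C\eta^{-8}\operatorname{Lip}(f)^2/n$. Take a partition of unity on the disc of radius $1/\eta$ consisting of $O((t\eta)^{-2})$ functions, with supports of diameter $t$ and Lipschitz constants $O(1/t)$. It yields
$$
\E W_1(\CL,\E\CL)\le Ct+C\eta^{-1}(t\eta)^{-2}\,t^{-1}\eta^{-4}n^{-1/2}.
$$
The choice $t=n^{-1/8}$ finishes the proof.
\end{proof}

On the line $\im z=2$, the map $m\mapsto-1/(z+m)$ is a strict contraction of $\overline{\bC}_+$ with fixed point $m_{\rm sc}(z)$. Thus Lemma \ref{L3} and \eqref{X} imply
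\begin{equation}\label{start}
\E|h-m_{\rm sc}(z)|\le C(\rho^{-1/2}+\rho n^{-1/8})\qquad(\im z=2).
\end{equation}

\medskip\noindent{\it Comparison of the two recursions.}
Let $\dist$ be the hyperbolic distance on $\bC_+$. For $g,g'\in\bC_+$ put
$$
\psi(g,g')=e^{\dist(g,g')}-1,\qquad \gamma(g,g')=\frac{|g-g'|^2}{\im g\,\im g'}=\frac{\psi^2}{1+\psi}.
$$
Both are invariant under $g\mapsto-1/g$ and under $\chi$. The function $\log(1+\psi)$ satisfies the triangle inequality. Using $\im g\le(1+\psi)\im g'$, we also have
\begin{equation}\label{hyp}
\gamma\le\psi\le\gamma+\sqrt\gamma,\qquad |g-g'|\le\psi(g,g')\im g'.
\end{equation}

\begin{lemma}\label{L4}
Let $e^{-\theta\rho}\le\eps\le1/\rho$ and $\ell=\log(1/\eps)$. Let $\Lambda$ be the interval of points $x\in[x_-,x_+]$ with $\kappa\ge(\eps\ell)^{2/3}$. Suppose that $z=x+i\eta$ with $x\in\Lambda$ and $0<\eta\le2$, and that $n\ge(\eps\eta)^{-80}$. Then the Stieltjes transform $\bar m=\E G_{11}$ of $\bar\mu^{(n,\rho)}$ satisfies
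\begin{equation}\label{two}
|\bar m(z)-m_\nu(z)|\le\frac{C\eps}\eta,\qquad \im\bar m(z)\ge\im m_\nu(z)-\frac{C\eps}\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Both $X$ and $-1/h$ have imaginary part at least $\eta$. The coupling of Lemma \ref{L3} thus gives $\E\sqrt{\gamma(h,-1/X)}\le C\eps^9$, and so
\begin{equation}\label{prok}
\PP\big(\psi(h,-1/X)>\eps\big)\le\eps^4 .
\end{equation}

With $y=\im w_z$ and a large constant $C_0$, set
$$
\CG=\Big\{g\in\bC_+:\ \frac{1+|g|^2}{\im g}\le\frac{C_0}y\Big\}.
$$
The fraction on the left equals $2\cosh\dist(g,i)$. Hence $\CG$ is a closed disc, invariant under $g\mapsto-1/g$, and $\psi\le(C_0/y)^2$ on $\CG\times\CG$. By \eqref{lip} and \eqref{im}, for large $C_0$ it contains the hyperbolic unit ball around every $k_\xi(w)$ with $\xi\in\CK$ and $w\in\CB_z$.

Let $h^*$ be the point of $\CG$ nearest to $h$ in the Euclidean metric. For $w\in\CB_z$ define
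$$
D(w)=\min\|\psi(h^*,k(w))\|_{L^q},
$$
the minimum being over couplings of $h$ and $\xi$. By \eqref{lip} and \eqref{im}, $\psi(k(w),k(w'))\le C|w-w'|/y$. Therefore
\begin{equation}\label{Dlip}
D(w')\le C\big(D(w)+|w-w'|/y\big)\qquad(w,w'\in\CB_z).
\end{equation}
In Steps 1--3 we show that, for a small constant $\delta_0\le1/10$,
\begin{equation}\label{boot}
D(w_z)\le\delta_0\quad\Longrightarrow\quad D(w_z)\le C\eps/y^3\ \text{ and }\ \PP(h\notin\CG)\le C\eps .
\end{equation}

\smallskip
{\it Step 1: $h$ rarely leaves $\CG$.}
Assume $D(w_z)\le\delta_0$. In an optimal coupling, $\psi(h^*,k(w_z))\le1$ with probability at least $9/10$. On this event $h^*$ is interior to $\CG$, so $h=h^*$ and $\im h\ge cy$. The number $N'$ of indices $j\le N$ with $\im h_j\ge cy$ is thus Poisson with mean at least $9\rho/10$, and
$$
\PP(N'\le\rho/10)\le e^{\rho/5}\,\E e^{-2N'}\le e^{-\rho/2}.
$$
Together with \eqref{prok}, this gives a constant $c_1$ such that
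\begin{equation}\label{imX}
\PP(\im X<2c_1y)\le e^{-\rho/2},\qquad \PP\big(\im(-1/h)<c_1y\big)\le e^{-\rho/2}+\eps^4 .
\end{equation}

Suppose that $N\le2\rho$, that $\im X\ge2c_1y$, and that $\im(-1/h_j)\ge c_1y$ for all $j\le N$. By the Cauchy--Schwarz inequality,
$$
\Big|\frac1\rho\sum_jh_j\Big|^2\le\Big(\frac1\rho\sum_j\frac{|h_j|^2}{\im h_j}\Big)\Big(\frac1\rho\sum_j\im h_j\Big)\le\frac Cy\im X .
$$
Hence $(1+|X|^2)/\im X\le C_1/y$, where $C_1$ does not depend on $C_0$. We fix $C_0\ge2C_1$. Then $h\in\CG$ if, in addition, $\psi(h,-1/X)\le\eps$. Since $\PP(N>2\rho)\le e^{-R(1)\rho}$, a union bound gives
\begin{equation}\label{bad}
\rho\,\PP(h\notin\CG)\le C\rho^2\big(e^{-R(\tau)\rho}+\eps^4\big)\le C\eps^q .
\end{equation}
The last inequality uses $q\theta<R(\tau)$ and $e^{-\theta\rho}\le\eps\le1/\rho$.

\smallskip
{\it Step 2: contraction.}
Choose
$$
w=z-v/\rho+\E h^* .
$$
Since $\CJ(w_z)=z$, we have $w-w_z=\E h^*-\E k(w_z)$. By \eqref{hyp}, $|w-w_z|\le C\delta_0y$. For small $\delta_0$, it follows that $w\in\CB_z$ and, by \eqref{Dlip}, that $D:=D(w)\le1$.

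In a coupling that attains $D$, put $\Delta=h^*-k(w)$ and $\gamma_*=\gamma(h^*,k(w))$. By \eqref{hyp},
\begin{equation}\label{Delta}
\|\Delta\|_{L^q}\le CyD,\qquad \|\gamma_*\|_{L^q}\le D .
\end{equation}
Take independent copies $(h_j,\xi_j)$ of this coupling. Using them and a single $N$, form $X$, $\xi'=\Pi\CS[k-v]$ and $Y=w+\xi'(w)$. Then $-1/Y$ has the law of $k(w)$. Enlarge the probability space by a copy $h'$ of $h$ that is coupled to $X$ as in \eqref{prok}.

Let $\Omega$ be the event on which $h',h_1,\dots,h_N\in\CG$ and
$$
\psi(h',-1/X)\le\eps,\qquad \im X\ge2c_1y,\qquad \CS[k-v]\in\CK .
$$
By \eqref{trunc}, \eqref{prok}, \eqref{imX} and \eqref{bad}, $\PP(\Omega^c)\le C\eps^q$. On $\Omega$ we have $X=w+\CS[h^*-v]$ and $Y=w+\CS[k(w)-v]$. Thus
$$
X-Y=\CS[\Delta],\qquad \gamma(X,Y)\le C|\CS[\Delta]|^2/y^2 .
$$
A second bound on $\gamma(X,Y)$ comes from the Cauchy--Schwarz inequality. On $\Omega$,
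\begin{equation}\label{CS}
\Big|\frac1\rho\sum_j\Delta_j\Big|^2\le\im X\cdot\frac1\rho\sum_j\frac{|\Delta_j|^2}{\im h_j}\le Cy\,\im X\,\big(\E\gamma_*+\CS[\gamma_*]\big).
\end{equation}
As $\E\gamma_*\le1$ and $|\E\Delta|\le Cy$, this gives $\gamma(X,Y)\le C(1+|\CS[\gamma_*]|)$.

We combine the two bounds using $\min(t^2,1+t')\le t+t'$ for $t,t'\ge0$. By \eqref{hyp}, on $\Omega$,
$$
\psi(h',-1/Y)\le\eps+2\psi(X,Y)\le\eps+C\big(|\CS[\Delta]|/y+|\CS[\gamma_*]|\big).
$$
On $\Omega^c$ we use $\psi((h')^*,-1/Y)\le C/y^2$. The pair $(h',\xi')$ is a coupling of $h$ and $\xi$. So \eqref{Lq} and \eqref{Delta} give
$$
D\le C\rho^{1/q-1}D+C\eps/y^2 .
$$
For large $\rho$ we conclude that $D\le C\eps/y^2$.

\smallskip
{\it Step 3: return to $w_z$.}
By the choice of $w$, $\CJ(w)-z=\E\Delta$, which has modulus at most $C\eps/y$. By \eqref{inv}, $|w-w_z|\le C\eps/y^2$. Now \eqref{Dlip} gives $D(w_z)\le C\eps/y^3$. With \eqref{bad}, this proves \eqref{boot}.

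\smallskip
{\it Step 4: continuity.}
Move $z$ vertically from $x+2i$ to the given point. The hypotheses of the lemma hold along this segment. The laws of $h^*$ and $k(w_z)$ vary continuously and remain supported in a compact subset of $\bC_+$. Hence $D(w_z)$ is continuous along the segment.

At height $2$ we have $y\asymp1$, so the cost $\psi$ is bounded. There $h$ and $k(w_z)$ both differ from $-1/w_z$ by $o(1)$ in probability as $\rho\to\infty$, uniformly in $x$, by \eqref{start} and Lemmas \ref{L1} and \ref{L2}. Thus $D(w_z)\le\delta_0$ at the starting point. Along the segment $y^3\ge c\eps\ell$, so $C\eps/y^3\le C/\ell\le\delta_0/2$. By continuity, the conclusion of \eqref{boot} holds on the whole segment.

Finally, $\bar m=\E\chi(h)$ and $m_\nu=\E\chi(k(w_z))$. We have $|\chi(k(w_z))|\le C$ and $\im\chi(k(w_z))\le Cy$. In an optimal coupling, \eqref{hyp} gives
$$
\E\big[\,|\chi(h)-\chi(k(w_z))|;\ h\in\CG\big]\le CyD(w_z)\le\frac{C\eps}{\kappa+\eta}.
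$$
The event $h\notin\CG$ has probability at most $C\eps$. On it we use $|\chi(h)|\le1/\eta$ for the first inequality in \eqref{two}, and $\im\chi(h)\ge0$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
{\it Existence of $\mu_\rho$.}
Fix $\rho\ge1$ and $1<\eta\le2$. The map that takes the law of $h$ to that of $-1/X$ does not depend on $n$, and is $\eta^{-2}$-Lipschitz for $W_1$. By Lemma \ref{L3}, the laws of $h$ are approximate fixed points of this map with error tending to zero. They therefore form a Cauchy sequence, and $\bar m(z)$ converges in this strip. The second moments of $\bar\mu^{(n,\rho)}$ are bounded by a constant depending only on $v$. Hence the weak limit exists.

\smallskip
{\it Total variation.}
Apply Lemma \ref{L4} with $\eps=e^{-\theta\rho}$. Let $n\to\infty$ and then $\eta\to0$ in the second inequality of \eqref{two}. By Fatou's theorem on boundary values, the absolutely continuous part of $\mu_\rho$ has density at least $d\nu/dx-C\eps/\kappa$ almost everywhere on $\Lambda$. The density of $\nu$ vanishes as a square root at the edges, so $\nu(\Lambda^c)\le C\eps\ell$. Both measures have mass one, and therefore
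\begin{equation}\label{tv}
\dTV(\mu_\rho,\nu)=\sup_S\big(\nu(S)-\mu_\rho(S)\big)\le\nu(\Lambda^c)+\int_\Lambda\frac{C\eps}\kappa\,dx\le C\rho e^{-\theta\rho}.
\end{equation}

\smallskip
{\it Kolmogorov distance.}
Let $\rho\le n^{1/200}$ and $\eps=\max(e^{-\theta\rho},n^{-1/160})$. Lemma \ref{L4} applies for $\eps\le\eta\le2$. Let $\bar\mu^\eps$ and $\nu^\eps$ be the convolutions of $\bar\mu^{(n,\rho)}$ and $\nu$ with the Cauchy law of scale $\eps$.

For $x_1,x_2\in\Lambda$, integrate $\bar m-m_\nu$ around the rectangle $[x_1,x_2]\times[\eps,2]$. By \eqref{two}, the masses that $\bar\mu^\eps$ and $\nu^\eps$ give to $[x_1,x_2]$ differ by at most $C\eps\ell$. Since $\nu$ has bounded density, $\dK(\nu^\eps,\nu)\le C\eps\ell$. Consequently both smoothed measures give mass at most $C\eps\ell$ to $\Lambda^c$, and $\dK(\bar\mu^\eps,\nu^\eps)\le C\eps\ell$.

We remove the smoothing by the standard argument (cf.\ \cite{Bai}). Put $d=\dK(\bar\mu^{(n,\rho)},\nu)$. By monotonicity, the difference of the two distribution functions, taken with a suitable sign, is at least $d-C\eps$ on an interval of length $6\eps$. The Cauchy kernel centered in this interval gives it mass greater than $3/4$. Hence $\dK(\bar\mu^\eps,\nu^\eps)\ge d/2-C\eps$, and
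\begin{equation}\label{kol}
\dK(\bar\mu^{(n,\rho)},\nu)\le C\big(\rho e^{-\theta\rho}+n^{-1/160}\log n\big).
\end{equation}

Changing one edge perturbs $M$ by a matrix of rank at most two. The edge exposure martingale of $n\mu^{(n,\rho)}((-\infty,x])$ thus has increments at most $2$ and total conditional variance at most $2n\rho$. By Freedman's inequality \cite{Fr}, it deviates from its mean by more than $n^{3/4}$ with probability at most $2\exp(-\sqrt n/(6\rho))$. We apply this at the $j/n$-quantiles of $\nu$. With probability at least $1-\exp(-n^{1/3})$, the bound \eqref{kol} then holds for $\mu^{(n,\rho)}$ as well.

\smallskip
{\it The lower bound {\rm(d)}.}
Fix $t>t_v$, let $\rho\to\infty$ with $\rho\le n^{1/200}$, and condition on $d_1=\lceil(1+t)\rho\rceil$. By Stirling's formula, this event has probability $e^{-(R(t)+o(1))\rho}$. It is independent of the variables $h^\circ(i)$.

Write $z=\zeta+1/\zeta$ with $|\zeta|>1$, so that $m_{\rm sc}(z)=-1/\zeta$. For $\im z=2$, relations \eqref{schur}--\eqref{start} show that the conditional mean of $G_{11}$ tends to
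$$
-\frac1{z+v+(1+t)(m_{\rm sc}(z)-v)}=-\frac{\zeta}{\zeta^2-tv\zeta-t}.
$$
So the conditional mean of the spectral measure of $M$ at vertex $1$ converges vaguely to the measure with this Stieltjes transform. Since $t(1+|v|)>1$, the denominator has a real zero $\zeta_t$ with $|\zeta_t|>1$. The limiting measure therefore has an atom at $\zeta_t+1/\zeta_t\notin[-2,2]$.

The unconditional mean of the spectral measure at vertex $1$ is $\bar\mu^{(n,\rho)}$. Hence, for some $\delta>0$,
$$
\bar\mu^{(n,\rho)}\big(\{|x|\ge2+\delta\}\big)\ge e^{-(R(t)+o(1))\rho},
$$
uniformly in $n\ge\rho^{200}$. The set is closed, so the bound passes to $\mu_\rho$. Taking $t$ close to $t_v$ proves (d).

\smallskip
{\it One family for all $\theta$.}
Take a strictly increasing sequence of positive numbers $\theta^{(j)}\to\theta_v$, and construct the $j$-th family with $\theta=\theta^{(j+1)}$. Choose $\rho_j\uparrow\infty$ so that, for $\rho\ge\rho_j$, the $j$-th family has the following three properties. It satisfies (b) with exponent $\theta^{(j)}$, which is possible by \eqref{kol}. It is within $e^{-\theta^{(j)}\rho}$ of $\mu_\rho$ in total variation, by \eqref{tv}. For every $J\le j$, the remainders after order $J$ in its three expansions are at most $\rho^{-J}$.

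Use the $j$-th family for $\rho_j\le\rho<\rho_{j+1}$. The expansion coefficients do not depend on $j$, so the resulting family satisfies (a), (b) and the upper bound in \eqref{rate}. Its supports converge to $[-2,2]$, so (d) gives the lower bound in \eqref{rate}.
\end{proof}

In particular, the singular part of $\mu_\rho$ has mass at most $e^{-(\theta_v+o(1))\rho}$. This mass is at least $e^{-\rho}$, because of isolated vertices.

Theorem \ref{T1} also gives the exact speed of convergence to the semicircle law. Let $\Phi_v$ vanish outside $[-2,2]$, and put
\begin{equation}\label{Phi}
\Phi_v(2\cos\alpha)=-\frac1\pi\Big(\frac{v^2}2\sin2\alpha+v\sin3\alpha+\frac14\sin4\alpha\Big),\qquad0\le\alpha\le\pi .
\end{equation}

\begin{theorem}\label{T2}
Fix $v\in\bR$. For $\rho_0(v)\le\rho\le n^{1/300}$,
\begin{equation}\label{edge}
\sup_{x\in\bR}\Big|\big(\bar\mu^{(n,\rho)}-\msc\big)\big((-\infty,x]\big)-\frac{\Phi_v(x)}\rho\Big|\le C\rho^{-3/2}.
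\end{equation}
The same holds for $\mu^{(n,\rho)}$ with probability at least $1-\exp(-n^{1/3})$. In particular, $\rho\,\dK(\bar\mu^{(n,\rho)},\msc)\to\max|\Phi_v|$ as $\rho\to\infty$ in this range. Moreover,
\begin{equation}\label{tvc}
\lim_{\rho\to\infty}\rho\,\dTV(\mu_\rho,\msc)=\frac1{2\pi}\int_0^\pi\big|v^2\cos2\alpha+3v\cos3\alpha+\cos4\alpha\big|\,d\alpha .
\end{equation}
For $v=0$ the two limits are $1/(4\pi)$ and $1/\pi$.
\end{theorem}

\begin{proof}
Since $n^{-1/200}\le\rho^{-3/2}$, Theorem \ref{T1} reduces both claims to the corresponding ones for $\nu_\rho$. The density $\msc'$ is H\"older continuous of order $1/2$ on $\bR$. By \eqref{first}, the estimate \eqref{edge} holds for $\nu_\rho$ with the function
$$
\int_{-\infty}^x(1-3vt-t^2)\,\msc(dt)-\Big(3v+\frac{1+v^2}2x\Big)\msc'(x)
$$
in place of $\Phi_v$. This function vanishes outside $[-2,2]$. At $x=2\cos\alpha$ it equals
$$
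\frac1\pi\Big((4v+2\cos\alpha)\sin^3\alpha-\big(3v+(1+v^2)\cos\alpha\big)\sin\alpha\Big),
$$
which is \eqref{Phi}. The density $\msc'$ is also absolutely continuous with compact support. Hence $\rho(\nu_\rho'-\msc')\to\Phi_v'$ in $L^1(\bR)$, and \eqref{tvc} follows.
\end{proof}

For $v\ne0$ and in the limit \eqref{regime}, all moments of $\bar\mu^{(n,\rho)}$ are bounded by \cite[Theorem 1]{K1}. Integration by parts then shows that each differs from the corresponding moment of $\nu_\rho$ by $O(\dK(\bar\mu^{(n,\rho)},\nu_\rho)^{1/2})$. So $\nu_\rho$ gives the moments to all orders too. For the third moment of $H^{(n,\rho)}(v)$, the coefficient of $1/\rho$ is $3v^6+3v^4$. This agrees with a direct evaluation of $v^6\rho^{-3}\E d_1^3+3v^4\rho^{-2}\E d_1^2$. Formula (2.21) in the arXiv version of \cite{K1} appears to give $3v^6+4v^4$ instead.

\section{Applications to the determinant formula for IZF}

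Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $(1-v^2/\rho)I+H^{(n,\rho)}(v)$. By \eqref{ihara}, for $\rho>v^2$,
\begin{equation}\label{logZ}
-\frac1n\log|Z_\Gamma(v/\sqrt\rho)|=\Big(\frac{|E|}n-1\Big)\log\Big(1-\frac{v^2}\rho\Big)+\frac1n\sum_j\log|\lambda_j| .
\end{equation}
As pointed out in \cite{K1}, the small and negative $\lambda_j$ are the obstacle to passing to the limit here. Theorem \ref{T1} bounds their number and gives the contribution of the others to all orders. Put
$$
\Xi_\delta^{(n,\rho)}(v)=\frac1n\sum_j\log\max(|\lambda_j|,\delta).
$$

\begin{corollary}
Fix real $v\notin\{0,\pm1\}$, $0<\delta<(1-|v|)^2$ and $0<\theta<\theta_v$. For large $\rho\le n^{1/200}$,
$$
\frac1n\,\E\#\{j:\lambda_j\le\delta\}\le e^{-\theta\rho}+n^{-1/200}.
$$
In the limit \eqref{regime}, $\E\Xi_\delta^{(n,\rho)}(v)$ has a complete expansion in powers of $1/\rho$, with coefficients independent of $\delta$. Up to $O(\rho^{-2})$, it equals
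\begin{equation}\label{Xi}
\begin{cases}
\dfrac{v^2}2+\dfrac1\rho\Big(\dfrac{v^4}4-v^2\Big),&|v|<1,\\[3mm]
2\log|v|+\dfrac1{2v^2}+\dfrac1\rho\Big(\dfrac1{v^2}-\dfrac1{4v^4}-\dfrac32\Big),&|v|>1 .
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
The $\lambda_j$ are the values of $\lambda(x)=1+v^2-v^2/\rho+vx$ at the eigenvalues of $M$. On the support of $\nu_\rho$ we have $\lambda(x)\ge(1-|v|)^2-O(1/\rho)>\delta$. So the first claim follows from \eqref{main}.

The function $f(x)=\log\max(|\lambda(x)|,\delta)$ satisfies $|f'(x)|\le C_\delta/(1+|x|)$. Let $d$ be the right side of \eqref{main}. Since the second moments are bounded, the distribution functions of $\bar\mu^{(n,\rho)}$ and $\nu_\rho$ differ by at most $\min(d,C(1+|x|)^{-2})$. Integration by parts gives
$$
\E\Xi_\delta^{(n,\rho)}(v)=\int\log\lambda(a_\rho+b_\rho x)\,\phi_\rho(x)\,\msc(dx)+O(\sqrt d).
$$
By Theorem \ref{T1}(a), the integral has a complete expansion.

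To compute its first terms, put $t=v$ if $|v|<1$ and $t=1/v$ otherwise. For $x=2\cos\alpha$,
$$
\log(1+v^2+vx)=2\log\max(1,|v|)-2\sum_{j\ge1}\frac{(-t)^j}j\cos j\alpha .
$$
In the variable $\alpha$, the measures $\msc$ and $d\Phi_v$ have densities $(1-\cos2\alpha)/\pi$ and $(v^2\cos2\alpha+3v\cos3\alpha+\cos4\alpha)/\pi$. The term $-v^2/\rho$ in $\lambda(x)$ contributes $-\min(v^2,1)/\rho$. Adding the three contributions gives \eqref{Xi}.
\end{proof}

For $|v|<1$, the expression \eqref{Xi} cancels the mean of the first term on the right of \eqref{logZ} up to $O(\rho^{-2})$. This is consistent with the approximate graph Riemann Hypothesis discussed in \cite{K1,K2}. We do not remove the cutoff $\delta$. Doing so requires lower bounds on the smallest $|\lambda_j|$, which an estimate of the counting function does not provide.

\begin{thebibliography}{99}

\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, Extremal eigenvalues of critical Erd\H os--R\'enyi graphs, {\it Ann. Probab.} {\bf 49} (2021).

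\bibitem{AB} A. Arras and C. Bordenave, Existence of absolutely continuous spectrum for Galton--Watson random trees, arXiv:2105.10177.

\bibitem{Bai} Z. D. Bai, Convergence rate of expected spectral distributions of large random matrices. Part I, {\it Ann. Probab.} {\bf 21} (1993).

\bibitem{Ba} H. Bass, The Ihara--Selberg zeta function of a tree lattice, {\it Internat. J. Math.} {\bf 3} (1992).

\bibitem{BL} C. Bordenave and M. Lelarge, Resolvent of large random graphs, {\it Random Structures Algorithms} {\bf 37} (2010).

\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs, arXiv:1501.06087.

\bibitem{BCHHK} P. Bourgade, G. Cipolloni, J. Henheik, J. Huang and A. Knowles, Bulk universality for Erd\H os--R\'enyi graphs with diverging mean degree, arXiv:2612.28928.

\bibitem{EM} N. Enriquez and L. M\'enard, Spectra of large diluted but bushy random graphs, arXiv:1310.8216.

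\bibitem{Fr} D. A. Freedman, On tail probabilities for martingales, {\it Ann. Probab.} {\bf 3} (1975).

\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem, {\it Comm. Math. Phys.} {\bf 269} (2007).

\bibitem{HK} Y. He and A. Knowles, Fluctuations of extreme eigenvalues of sparse Erd\H os--R\'enyi graphs, arXiv:2005.02254.

\bibitem{HLY} J. Huang, B. Landon and H.-T. Yau, Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H os--R\'enyi graphs, arXiv:1712.03936.

\bibitem{I} Y. Ihara, On discrete subgroups of the two by two projective linear group over $p$-adic fields, {\it J. Math. Soc. Japan} {\bf 18} (1966).

\bibitem{K1} O. Khorunzhiy, On eigenvalue distribution of random matrices of Ihara zeta function of large random graphs, arXiv:1508.07839.

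\bibitem{K2} O. Khorunzhiy, Asymptotic absence of poles of Ihara zeta function of large Erd\H os--R\'enyi random graphs, arXiv:2101.03338.

\bibitem{KSV} O. Khorunzhy, M. Shcherbina and V. Vengerovsky, Eigenvalue distribution of large weighted random graphs, {\it J. Math. Phys.} {\bf 45} (2004).

\bibitem{L} J. Lee, Higher order fluctuations of extremal eigenvalues of sparse random matrices, arXiv:2108.11634.

\bibitem{LS} J. O. Lee and K. Schnelli, Local law and Tracy--Widom limit for sparse random matrices, arXiv:1605.08767.

\bibitem{RB} G. J. Rodgers and A. J. Bray, Density of states of a sparse random matrix, {\it Phys. Rev. B} {\bf 37} (1988).

\bibitem{TY} K. Tikhomirov and P. Youssef, Outliers in spectrum of sparse Wigner matrices, {\it Random Structures Algorithms} {\bf 58} (2021).

\end{thebibliography}

\end{document}
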